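\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Wh}{W^{\frac12}}

\begin{document}

\title{\LARGE \bf A One-Stage Convergence Proof for the\\ Stochastic Second-Order Proximal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Qiu, Zhu, Ou and Lu that their distributed method St-SoPro approaches a neighborhood of the optimum linearly in expectation. The original proof derives a descent inequality and a separate bound on the dual error, and then balances the two. We show that the square discarded by Young's inequality in the descent step, together with the margin in the parameter condition, already controls the dual error. The separate bound and the balancing are therefore unnecessary. From the same parameter condition and gradient variance bound, we obtain a closed-form rate at least as good as the original one and a smaller noise coefficient, which is best possible. The original theorem follows with all its explicit constants.
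\end{abstract}

\section{Introduction}
Primal-dual methods allow the agents of a network to minimize a sum of private losses by exchanging information with their neighbors. Examples that converge linearly include the first-order method EXTRA \cite{extra} and the second-order methods ESOM \cite{esom} and SoPro \cite{sopro}. To handle large local datasets, Qiu, Zhu, Ou and Lu \cite{qiu} run SoPro with sampled gradients and Hessians. For the resulting algorithm, St-SoPro, \cite[Theorem~1]{qiu} shows that a weighted primal-dual error contracts in expectation at every iteration, up to a multiple of the gradient variance.

The proof in \cite{qiu}, the only one we know of, follows \cite{sopro} and has two stages. The first shows that the error decreases by an amount that does not involve the dual error. The second solves the primal update for the dual error and splits the result into four terms, which brings in two free parameters and a second copy of the noise. The rate is then extracted from three compatibility conditions between the stages.

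For first-order methods, more direct arguments are available. Alghunaim and Sayed \cite[Theorem~1]{alghunaim} expand the primal and dual errors and retain a negative square of the dual error. They work with exact gradients, scalar step-sizes, and a dual step-size limited by the convexity parameter. A related identity underlies the analysis of stochastic primal-dual splitting by Salim \emph{et al.} \cite{salim}, where the metric is fixed. Neither result covers St-SoPro, whose step is scaled by a random matrix that changes at every iteration.

Here we carry the idea of retaining a square over to St-SoPro. The tool is a Young inequality with a remainder (Lemma~\ref{lem:young}). By the primal update, this remainder is a shifted dual error that depends on neither the sampled gradient nor the sampled Hessian of the current step. Hence the first stage alone yields the contraction, and the noise is counted once. The error metric, its one-step expansion, and the estimate of the Hessian fluctuation come from \cite{sopro,qiu}, and the restricted strong convexity estimate comes from \cite{extra}. We reprove all of these. Beyond linear algebra, we quote only the cocoercivity of gradients and the variance formula for a sample mean.

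Sections~II and~III recall the problem and the algorithm. Section~IV states the theorem, Section~V tests its noise term on an example, and Section~VI concludes. The proofs are in the Appendix.

\textbf{Notation:} We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for an identity matrix, and $\otimes$ for the Kronecker product. Symmetric matrices are compared in the semidefinite order. For $A\succeq0$, we set $\|x\|_A^2=x^TAx$ and denote the pseudoinverse by $A^\dagger$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$. A boldface vector stacks one block per agent.

\section{Problem Formulation}
Let $\mathcal V=\{1,\ldots,N\}$, $N\ge2$, be the vertex set of a connected undirected graph. Agent $i$ holds $\mathcal C\ge2$ sample losses $l_{i,j}:\mathbb R^d\to\mathbb R$. The data that define these losses are held fixed, and, as in \cite[Theorem~1]{qiu}, expectations refer to the batches drawn by the algorithm. The agents seek to solve
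\begin{equation}\label{problem}
\min_{x\in\mathbb R^d}\ \bar f(x):=\sum_{i\in\mathcal V}f_i(x),\qquad f_i:=\frac1{\mathcal C}\sum_{j=1}^{\mathcal C}l_{i,j}.
\end{equation}

\begin{assumption}\label{asm:1}
Each $l_{i,j}$ is twice continuously differentiable with $m_iI\preceq\nabla^2l_{i,j}\preceq M_iI$, where $m_i\ge0$ and $M_i>0$. Moreover, \eqref{problem} has a solution $x^\star$, and there is $m_{\bar f}>0$ such that for all $x\in\mathbb R^d$,
\[
\langle\nabla\bar f(x)-\nabla\bar f(x^\star),x-x^\star\rangle\ge m_{\bar f}\|x-x^\star\|^2.
\]
\end{assumption}

Put $f(\bx)=\sum_if_i(x_i)$, and let $\bx^\star$ consist of $N$ copies of $x^\star$. Also put $\Lambda_m=\operatorname{diag}(m_1,\ldots,m_N)\otimes I_d$ and $\Lambda_M=\operatorname{diag}(M_1,\ldots,M_N)\otimes I_d$. Applying the cocoercivity of the gradient of a smooth convex function \cite[Theorem~2.1.5]{nesterov} to each $f_i$ gives
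\begin{equation}\label{coco}
\|\nabla f(\bx)-\nabla f(\bx^\star)\|_{\Lambda_M^{-1}}^2\le\langle\nabla f(\bx)-\nabla f(\bx^\star),\bx-\bx^\star\rangle.
\end{equation}

\section{Stochastic Second-order Proximal Method}
Let $P$ be a Laplacian of the graph with positive edge weights, and let $W=P\otimes I_d\succeq0$. The null space of $W$ consists of the vectors with equal blocks, and its range consists of the vectors whose blocks sum to zero. Denote its smallest positive eigenvalue by $\lambda_W$.

At iteration $k$, agent $i$ draws two fresh batches from $\{1,\ldots,\mathcal C\}$, independently and uniformly without replacement. It averages $\nabla l_{i,j}(x_i^k)$ over the first batch, which has size $\mathcal G$, and $\nabla^2l_{i,j}(x_i^k)$ over the second. These averages are the blocks of a vector $g(\bx^k)$ and of a block diagonal matrix $h(\bx^k)$. With $\E_k$ denoting expectation given all earlier batches,
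\begin{equation}\label{oracle}
\E_k[g(\bx^k)]=\nabla f(\bx^k),\qquad\Lambda_m\preceq h(\bx^k)\preceq\Lambda_M.
\end{equation}
The parameters of St-SoPro \cite{qiu} are $\beta>0$ and a symmetric block diagonal matrix $D$. From any $\bx^0$ and any $\bq^0\in\operatorname{range}W$, it iterates
\begin{align}
\bx^{k+1}&=\bx^k-(h(\bx^k)+D)^{-1}(g(\bx^k)+\beta W\bx^k+\bq^k),\label{xup}\\
\bq^{k+1}&=\bq^k+\beta W\bx^{k+1}.\notag
\end{align}

\section{Convergence Analysis}
We begin with the gradient noise.

\begin{assumption}\label{asm:2}
There is $\sigma>0$ such that, for all $i\in\mathcal V$ and $x\in\mathbb R^d$, the variance of the sample gradients satisfies
\[
\sigma_i^2(x):=\frac1{\mathcal C-1}\sum_{j=1}^{\mathcal C}\|\nabla l_{i,j}(x)-\nabla f_i(x)\|^2\le\sigma^2.
\]
\end{assumption}

The average of $\mathcal G$ of these gradients, drawn without replacement, has variance $\tau\sigma_i^2(x)$, where $\tau=\frac{\mathcal C-\mathcal G}{\mathcal C\mathcal G}$ \cite[Chapter~2]{lohr}. Hence
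\begin{equation}\label{var}
\E\left[\|g(\bx^k)-\nabla f(\bx^k)\|^2\right]\le N\tau\sigma^2,\quad\forall k\ge0.
\end{equation}
This is \cite[Eq.~(11)]{qiu}. It is the only use that \cite{qiu} makes of its noise assumption, and we prove the theorem from \eqref{var} itself. The divisor $\mathcal C-1$ is not displayed in \cite{qiu}, but it is the convention of the sampling formula invoked there. If $\sigma^2$ bounds only the mean of the squared deviations, it must be multiplied by $\mathcal C/(\mathcal C-1)$, both here and in \cite{qiu}; see Section~V.

Next, let $\bv^k=(W^\dagger)^{\frac12}\bq^k$ and $\bv^\star=-(W^\dagger)^{\frac12}\nabla f(\bx^\star)$, and write $\bz^k=(\bx^k,\bv^k)$ and $\bz^\star=(\bx^\star,\bv^\star)$. The vectors $\bq^k$, $\nabla f(\bx^\star)$, $\bv^k$ and $\bv^\star$ all lie in $\operatorname{range}W$, so
\begin{equation}\label{dual}
\begin{gathered}
\bq^k=\Wh\bv^k,\qquad\nabla f(\bx^\star)=-\Wh\bv^\star,\\
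\bv^{k+1}=\bv^k+\beta\Wh\bx^{k+1}.
\end{gathered}
\end{equation}
With $M=\max_iM_i$, define
\[
m_\beta=\max_{\gamma>0}\min\Big\{\frac{m_{\bar f}}N-2M\gamma,\ \frac{\beta\lambda_W}{2(1+1/\gamma^2)}\Big\}>0.
\]
For every $\bx=\bx^\star+\be$, one has
\begin{equation}\label{rsc}
\langle\nabla f(\bx)-\nabla f(\bx^\star),\be\rangle+\tfrac\beta2\|\be\|_W^2\ge m_\beta\|\be\|^2.
\end{equation}
This is quoted in \cite{qiu} from \cite{sopro}. We include its proof in Appendix~B.

To state the parameter condition, set $L=\|\Lambda_M+D\|$ and
\begin{align*}
R&=\tfrac12(\Lambda_m+\Lambda_M)+D,&Q&=\operatorname{diag}(\beta R,I),\\
\Delta&=\tfrac12(\Lambda_M-\Lambda_m),&T&=\frac{\Lambda_M}{2(1-\eta_s)}+\frac\beta2I,
\end{align*}
where $\eta_s\in(0,1)$. In this notation, \cite[Eq.~(15)]{qiu} reads
\begin{equation}\label{D}
R\succ T+\frac{\Delta^2}{2\eta_sm_\beta}+2\Delta+\beta W.
\end{equation}
By continuity, \eqref{D} provides some $c_0\in(0,2\eta_sm_\beta)$ with
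\begin{equation}\label{kappa}
\kappa:=\lambda_{\min}\Big(R-T-\frac{\Delta^2}{c_0}-2\Delta-\beta W\Big)>0.
\end{equation}
This number is denoted $\kappa_{c_0,\eta_s}$ in \cite{qiu}. Part b) of the following result is \cite[Theorem~1]{qiu}, and part a) is the sharper form that our argument produces.

\begin{theorem}\label{thm}
Let Assumption~\ref{asm:1} hold, together with Assumption~\ref{asm:2} or merely \eqref{var}. Let $\eta_s\in(0,1)$ satisfy \eqref{D}, take any $c_0\in(0,2\eta_sm_\beta)$ satisfying \eqref{kappa}, and write $V^k=\|\bz^k-\bz^\star\|_Q^2$.

a) For every $k\ge0$,
\begin{equation}\label{rate}
\E[V^{k+1}]\le(1-\delta)\E[V^k]+2N\tau\sigma^2,
\end{equation}
where $\delta\in(0,1)$ is given by
\begin{equation}\label{delta}
\delta=\min\Big\{\frac{2\eta_sm_\beta-c_0}{\lambda_{\max}(R)},\Big(\frac{L^2}{\beta\lambda_W\kappa}+\frac1{1-\eta_s}\Big)^{-1}\Big\}.
\end{equation}

b) For any $c_1>0$, let
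\begin{align}
\delta_s=\sup_{c_2>0}\min\Big\{&\tfrac{\beta\lambda_W\kappa}{2(1+c_1)L^2},\ \tfrac{1-\eta_s}{(1+1/c_1)(1+c_2)},\notag\\
&\tfrac{2\eta_sm_\beta-c_0}{\lambda_{\max}(R+(1+1/c_1)(1+1/c_2)\Lambda_M^2/(\beta\lambda_W))}\Big\}\label{deltas}
\end{align}
and $\Gamma=2+2(1+c_1)\delta_s/\lambda_W$. Then $0<\delta_s\le\delta<1$, and
\begin{gather}
\E[V^{k+1}]\le(1-\delta_s)\E[V^k]+\Gamma N\tau\sigma^2,\quad\forall k\ge0,\label{oldrate}\\
\limsup_{k\to\infty}\E[V^k]\le\frac{2N\tau\sigma^2}{\delta}\le\frac{\Gamma N\tau\sigma^2}{\delta_s}.\label{limit}
\end{gather}
\end{theorem}

\begin{proof}
The proof is given in Appendix~A.
\end{proof}

The two entries of \eqref{delta} are the fractions of the primal and of the dual part of $V^k$ that one iteration is guaranteed to remove, before noise is added. The parameters $c_1$ and $c_2$ play no role in the argument and appear only in the comparison with \cite{qiu}.

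Since the noise enters the proof at a single point, its hypothesis is easy to weaken. Appendix~C shows that Theorem~\ref{thm} keeps all its constants if Assumption~\ref{asm:2} is imposed only at $x=x^\star$. Such a $\sigma$ always exists, whereas a bound uniform in $x$ generally fails for least-squares losses.

\section{Numerical Example}
This section checks the noise term on an instance that can be computed by hand. Take $N=\mathcal C=2$ and $d=\mathcal G=1$, so that $\tau=\frac12$. Join the two agents by an edge of weight $\epsilon>0$, and give each of them the losses $\frac\epsilon2x^2+x$ and $\frac\epsilon2x^2-x$, with $m_i=M_i=\epsilon$. Choose $\beta=2$, $\eta_s=\frac12$ and $D=(1+5\epsilon)I$. Then $\Delta=0$, $T=(1+\epsilon)I$, $R=h(\bx^k)+D=(1+6\epsilon)I$, and \eqref{D} holds with $\kappa=\epsilon$.

Start from $\bz^0=\bz^\star=0$. Both entries of $g(\bx^0)$ are $\pm1$, so
\[
V^1\ge\beta\|\bx^1\|_R^2=\frac4{1+6\epsilon}.
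\]
Assumption~\ref{asm:2} holds with $\sigma^2=2$, and \eqref{rate} gives $\E[V^1]\le4$. Letting $\epsilon\to0$ shows that no smaller absolute constant can replace the coefficient $2$ in \eqref{rate}.

The example also shows that the normalization of $\sigma^2$ matters. Every squared deviation $\|\nabla l_{i,j}-\nabla f_i\|^2$ equals $1$. With $\sigma^2=1$, however, \eqref{oldrate} would assert $\E[V^1]\le\Gamma\le2+\beta\kappa/L^2\le2+2\epsilon$. This fails at $\epsilon=0.1$, where $V^1\ge2.5$.

\section{Conclusion}
We have derived the convergence theorem for St-SoPro from one expansion of the primal-dual error. Keeping a remainder in Young's inequality makes the dual error appear in that expansion, so no separate error bound is needed. The argument also gives a closed-form rate and the optimal one-step noise coefficient, and it requires a variance bound only at the optimum.

\section*{Appendix}
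\subsection*{A. Proof of Theorem~\ref{thm}}

The following lemma is Young's inequality with a remainder.

\begin{lemma}\label{lem:young}
Let $T\succ0$, $\kappa>0$ and $T+\kappa I\preceq H\preceq LI$. Then, for all vectors $\bp$ and $\br$,
\[
\|\bp\|_{T+\kappa I}^2+2\langle\bp,\br\rangle+\|\br\|_{T^{-1}}^2\ge\frac\kappa{L^2}\|H\bp+\br\|^2.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $\kappa\|\bp\|^2+\|T\bp+\br\|_{T^{-1}}^2$. Since $L^{-1}I\preceq H^{-1}\preceq T^{-1}$, expanding $\|H\bp+\br\|_{H^{-1}}^2$ gives
\begin{align*}
\tfrac1L\|H\bp+\br\|^2&\le\|\bp\|_H^2+2\langle\bp,\br\rangle+\|\br\|_{H^{-1}}^2\\
&\le L\|\bp\|^2+\|T\bp+\br\|_{T^{-1}}^2.
\end{align*}
Now multiply by $\kappa/L\le1$.
\end{proof}

Fix $k$, and write $H=h(\bx^k)+D$ and
\begin{gather*}
\be=\bx^k-\bx^\star,\qquad\bu=\bv^k-\bv^\star,\qquad\bw=\bu+\beta\Wh\be,\\
\bp=\bx^{k+1}-\bx^k,\qquad\br=g(\bx^k)-\nabla f(\bx^\star).
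\end{gather*}
By \eqref{xup}, \eqref{dual} and $\Wh\bx^\star=0$, the iteration is
\begin{equation}\label{step}
H\bp+\br=-\Wh\bw,\qquad\bv^{k+1}-\bv^\star=\bw+\beta\Wh\bp.
\end{equation}
As $\bw\in\operatorname{range}W$, this gives $\|H\bp+\br\|^2\ge\lambda_W\|\bw\|^2$.

By \eqref{oracle}, $H-R$ is block diagonal, and its $i$th block has norm at most $(M_i-m_i)/2$. Together with \eqref{kappa}, this yields $T+\kappa I\preceq R-\Delta\preceq H\preceq R+\Delta\preceq LI$, so \eqref{xup} is well defined and Lemma~\ref{lem:young} applies. It also yields
\begin{align}
2\langle\be+\bp,(H-R)\bp\rangle&\ge-2\|\be\|\|\Delta\bp\|-2\|\bp\|_\Delta^2\notag\\
&\ge-c_0\|\be\|^2-\|\bp\|_{\Delta^2/c_0+2\Delta}^2.\label{hess}
\end{align}

We now subtract the two expressions
\begin{align*}
V^k&=\beta\|\be\|_R^2+\|\bw-\beta\Wh\be\|^2,\\
V^{k+1}&=\beta\|\be+\bp\|_R^2+\|\bw+\beta\Wh\bp\|^2.
\end{align*}
Using first \eqref{step}, then \eqref{hess} with \eqref{kappa}, and finally Lemma~\ref{lem:young},
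\begin{align}
&(V^k-V^{k+1})/\beta-\beta\|\be\|_W^2\notag\\
&\quad=\|\bp\|_{R-\beta W}^2-2\langle\be+\bp,R\bp+\Wh\bw\rangle\notag\\
&\quad=\|\bp\|_{R-\beta W}^2+2\langle\be+\bp,(H-R)\bp+\br\rangle\notag\\
&\quad\ge\|\bp\|_{T+\kappa I}^2+2\langle\bp,\br\rangle+2\langle\be,\br\rangle-c_0\|\be\|^2\notag\\
&\quad\ge\frac{\lambda_W\kappa}{L^2}\|\bw\|^2-\|\br\|_{T^{-1}}^2+2\langle\be,\br\rangle-c_0\|\be\|^2.\label{path}
\end{align}

Given the earlier batches, only $\br$ is random in the last line. Its mean is $\bar\br=\nabla f(\bx^k)-\nabla f(\bx^\star)$, and we write $\nu_k=\E_k[\|\br-\bar\br\|^2]$. Since $T^{-1}\preceq2(1-\eta_s)\Lambda_M^{-1}$ and $T^{-1}\preceq\frac2\beta I$, \eqref{coco} gives
\begin{align}
\E_k[\|\br\|_{T^{-1}}^2]&=\|\bar\br\|_{T^{-1}}^2+\E_k[\|\br-\bar\br\|_{T^{-1}}^2]\notag\\
&\le2(1-\eta_s)\langle\be,\bar\br\rangle+\tfrac2\beta\nu_k.\label{moment}
\end{align}
Apply $\E_k$ to \eqref{path} and insert \eqref{moment}. The inner products add up to $2\eta_s\langle\be,\bar\br\rangle$, which is at least $2\eta_sm_\beta\|\be\|^2-\eta_s\beta\|\be\|_W^2$ by \eqref{rsc}. Multiplying by $\beta$ and noting that $\beta^2\|\be\|_W^2=\|\bu-\bw\|^2$, we get
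\begin{align*}
V^k-\E_k[V^{k+1}]+2\nu_k\ge{}&\beta(2\eta_sm_\beta-c_0)\|\be\|^2\\
&+\tfrac{\beta\lambda_W\kappa}{L^2}\|\bw\|^2+(1-\eta_s)\|\bu-\bw\|^2.
\end{align*}
By \eqref{delta}, the first term on the right is at least $\delta\beta\|\be\|_R^2$. The other two sum to at least $\delta\|\bu\|^2$, by \eqref{delta} and the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
\frac{\|y\|^2}a+\frac{\|y'\|^2}b\ge\frac{\|y+y'\|^2}{a+b},\qquad a,b>0.
\end{equation}
Thus $\E_k[V^{k+1}]\le(1-\delta)V^k+2\nu_k$, and \eqref{var} gives \eqref{rate}. Since $0<\delta<1-\eta_s$, part a) is proved.

For part b), fix $c_2>0$ and let $t>0$ be the minimum in \eqref{deltas}. Its third entry shows that $t\le(2\eta_sm_\beta-c_0)/\lambda_{\max}(R)$. Its first two entries show that
\[
t\Big(\frac{L^2}{\beta\lambda_W\kappa}+\frac1{1-\eta_s}\Big)\le\frac1{1+c_1}+\frac1{1+1/c_1}=1.
\]
Hence $t\le\delta$, and so $0<\delta_s\le\delta$. As $\Gamma>2$, \eqref{rate} implies \eqref{oldrate}. Iterating \eqref{rate} gives $\E[V^k]\le(1-\delta)^kV^0+2N\tau\sigma^2/\delta$, and \eqref{limit} follows.\hfill$\square$

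\subsection*{B. Proof of Inequality~\eqref{rsc}}
We follow the argument of \cite[Proposition~3.6]{extra}. Split $\be=\ba+\bb$ orthogonally, with $W\ba=0$ and $\bb\in\operatorname{range}W$. Then $\frac\beta2\|\be\|_W^2\ge\frac{\beta\lambda_W}2\|\bb\|^2$. Since $\ba$ has equal blocks, Assumption~\ref{asm:1} gives
\begin{align*}
\langle\nabla f(\bx^\star+\ba)-\nabla f(\bx^\star),\be\rangle&\ge\tfrac{m_{\bar f}}N\|\ba\|^2-M\|\ba\|\|\bb\|,\\
\langle\nabla f(\bx)-\nabla f(\bx^\star+\ba),\be\rangle&\ge-M\|\ba\|\|\bb\|,
\end{align*}
where we used that $\nabla f$ is monotone and $M$-Lipschitz.

Let $\gamma$ attain the maximum that defines $m_\beta$. If $\|\bb\|\le\gamma\|\ba\|$, these bounds show that the left-hand side of \eqref{rsc} is at least
\[
\big(\tfrac{m_{\bar f}}N-2M\gamma\big)\|\ba\|^2+\tfrac{\beta\lambda_W}2\|\bb\|^2\ge m_\beta\|\be\|^2.
\]
Otherwise $\|\be\|^2\le(1+1/\gamma^2)\|\bb\|^2$, so $\frac\beta2\|\be\|_W^2\ge m_\beta\|\be\|^2$, while the inner product in \eqref{rsc} is nonnegative by monotonicity.\hfill$\square$

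\subsection*{C. Variance Bounded Only at the Optimum}
This extension is not needed for Theorem~\ref{thm}. Suppose only that $\sigma_i^2(x^\star)\le\sigma^2$ for all $i$. We use a splitting that is standard for stochastic gradient descent; see, e.g., \cite{gower}. Let $g^\star$ be the sampled gradient at $\bx^\star$ formed from the same batches as $g(\bx^k)$, and let $\br'=g(\bx^k)-g^\star$. Applying \eqref{cs} to each block,
\[
\|\br\|_{T^{-1}}^2\le2(1-\eta_s)\|\br'\|_{\Lambda_M^{-1}}^2+\tfrac2\beta\|g^\star-\nabla f(\bx^\star)\|^2.
\]
The batch loss of agent $i$ is convex and $M_i$-smooth, so $\|\br'\|_{\Lambda_M^{-1}}^2\le\langle\be,\br'\rangle$ as in \eqref{coco}. Since $\E_k[\br']=\bar\br$, the bound \eqref{moment} holds with $N\tau\sigma^2$ in place of $\nu_k$. The rest of Appendix~A applies unchanged.\hfill$\square$

\end{document}
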